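# An Exact Discount Threshold for Adaptive Weights in Non-Expansive Projection Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

A projection ensemble approximates each distributional Bellman target with $M$ projections and bootstraps from their uniform mixture. Its known error bound scales with the average error of the members. We determine how far adaptive weights can improve this bound in tabular policy evaluation, in the worst case over ensembles of $1$-Wasserstein non-expansive projections. The weights at a state may be any deterministic function of that state, its current target, and the current member losses at all states. Suppose that each true return distribution is approximated within $\varepsilon>0$ by some member and within $d\ge\varepsilon$ by all members. The minimax Wasserstein error is then exactly

$$\min\left\{\frac{\varepsilon+(M-1)d}{M(1-\gamma)},\ \frac{\varepsilon}{\big(1-(3-2/M)\gamma\big)_+}\right\}.$$

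For discounts below $M/(3M-2)$, an explicit rule competes with the best member at each state. From this threshold on, and hence whenever $\gamma\ge1/2$, uniform weights are minimax optimal, including the constant. Categorical projections on non-uniform grids attain the same minimax value against rules that use only losses. They make uniform weights optimal among all the above rules once $\gamma\ge M/(2M-1)$.

## 1 Introduction

Distributional reinforcement learning (RL) predicts the law of the return (Bellemare et al., 2017). A practical algorithm can store only a restricted family of laws, so it projects each Bellman target onto that family. Different projections are accurate for different distributions.

Zanger et al. (2024) combine several projections in a *projection ensemble*, whose members all bootstrap from their uniform mixture. For non-expansive members, they bound the error of the fixed point by the average projection error divided by $1-\gamma$. They close by proposing non-uniform mixtures that rely on each member in the part of the state-action space where it is strong. Ideally, the average in their bound would become a minimum.

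The difficulty is that members are judged on bootstrapped targets, which contain the ensemble's earlier errors. Consider one state with a self-loop, zero reward and $\gamma=0.9$. Take categorical members with grids $\{-1,1\}$ and $\{-2,0,2\}$. The second represents the true return exactly. Yet at the estimate $\frac12(\delta_{-1}+\delta_1)$, the members fit the target with Wasserstein losses $0.1$ and $0.99$. Selecting the smaller loss reproduces the wrong estimate forever.

One might expect a softer rule, or a function that inspects the whole target, to avoid this problem. We study such rules under the name of *gates*. A gate is a memoryless, deterministic rule that sees a state, its target, and the member losses at all states.

Our contributions concern tabular evaluation with $1$-Wasserstein non-expansive members:

(1) We compute the exact minimax error of gated ensembles for every ensemble size and discount. For $\gamma\ge M/(3M-2)$, no gate improves the bound of Zanger et al. in the worst case over ensembles and environments. This holds even if every state has an arbitrarily accurate member.

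(2) Below the threshold, we give an explicit gate whose error is proportional to that of the best member at each state, with the optimal constant.

(3) We prove lower bounds with ordinary categorical projections on non-uniform grids. They are exact at every discount for gates that use only losses, and at every $\gamma\ge M/(2M-1)$ for general gates.

## 2 Related Work

Error bounds for a single projection were developed by Rowland et al. (2018, 2024), Bellemare et al. (2023) and Gerstenberg et al. (2024). Zanger et al. (2024) treat uniform mixtures of projections. We know of no earlier minimax result for mixtures with adaptive weights.

It is classical that an approximator which exaggerates differences between targets can destabilize value iteration (Gordon, 1995). Here each member is non-expansive, and the amplification comes from having to choose the weights. Oracle inequalities for model selection in RL (Farahmand & Szepesvári, 2011; Lee et al., 2022) choose among whole value functions or function classes. Amortila et al. (2023) study optimal approximation factors for a single linear class. Our benchmark instead changes from state to state.

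The closest results come from hypothesis selection. For a mixture of $M$ candidate distributions, the optimal approximation factor in total variation is $3-2/M$ (Aamand et al., 2026a; see Mahalanabis & Štefankovič, 2008, for the upper bound at $M=2$). Our Lemma 6 is a close relative of the weighting arguments of Aamand et al. (2026a,b), and we claim no novelty for this one-step factor. Their hard instance lets each candidate deviate on its own block and hides the truth in one block. One step of our Proposition 4 has the same geometry.

A one-step factor does not determine the error of an iteration, since the errors of one step need not be usable in the next. Our lower bounds show that the factor compounds under exact Bellman updates, and that it does so until the uniform bound is reached.

## 3 Background

We evaluate a fixed policy $\pi$ in a finite Markov decision process (MDP) with discount $\gamma\in(0,1)$. We call the state-action pairs *states* and denote their set by $\mathcal X$. At each state, a bounded reward is drawn jointly with either a successor or termination. The return after termination is zero.

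Let $\mathscr P$ be the distributions on $\mathbb R$ with finite mean. For a table $\eta\in\mathscr P^{\mathcal X}$, the target $\mathcal T^\pi\eta(x)$ is the law of $R+\gamma Z$. Here $R$ is the reward at $x$, and $Z$ is drawn from $\eta$ at the successor, or is zero on termination. The true return distributions $\eta^\pi$ form the fixed point of $\mathcal T^\pi$. We use the distances

$$w_1(\nu,\nu')=\int_{\mathbb R}|F_\nu-F_{\nu'}|,\qquad \bar w_1(\eta,\eta')=\max_x w_1(\eta(x),\eta'(x)),$$

where $F_\nu$ is the cumulative distribution function (CDF). The same formula defines $w_1$ for finite measures of equal mass. The distance $w_1$ is convex in each argument, and $\mathcal T^\pi$ is a $\gamma$-contraction in $\bar w_1$ (Bellemare et al., 2017).

### 3.1 Projection ensembles

A projection $\Pi:\mathscr P\to\mathscr P$ is **admissible** if $\Pi\circ\Pi=\Pi$ and $w_1(\Pi\nu,\Pi\nu')\le w_1(\nu,\nu')$ for all $\nu,\nu'$.

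The **categorical projection** onto a finite grid splits each point mass between its two neighboring grid points so as to preserve its mean. Mass outside the grid moves to the nearest endpoint. On each grid cell this replaces the CDF by its average, so the projection is admissible.

An ensemble consists of $M\ge2$ admissible projections $\Pi_1,\dots,\Pi_M$. The **loss** of member $i$ on $\nu$ is $e_i(\nu)=w_1(\Pi_i\nu,\nu)$. For $0<\varepsilon\le d$, an MDP is an **$(\varepsilon,d)$-instance** for the ensemble if

$$\min_i e_i(\eta^\pi(x))\le\varepsilon\quad\text{and}\quad\max_i e_i(\eta^\pi(x))\le d\qquad\text{for all }x.$$

Throughout, we write

$$\mu=1-1/M,\qquad \bar d=\varepsilon+\mu(d-\varepsilon).$$

Convexity and non-expansiveness give

$$w_1\Big(\tfrac1M\textstyle\sum_i\Pi_i\nu,\ \zeta\Big)\le w_1(\nu,\zeta)+\tfrac1M\sum_ie_i(\zeta).$$

Taking $\zeta=\eta^\pi(x)$ shows that the iterates of the uniform ensemble satisfy

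$$\limsup_k\bar w_1(\eta_k,\eta^\pi)\le\frac{\bar d}{1-\gamma}.\tag{1}$$

This is the bound in Appendix A.4 of Zanger et al. (2024), with the projection errors evaluated at $\eta^\pi$, the only place where their proof uses them. An oracle that names the best member at each state would achieve $\varepsilon/(1-\gamma)$.

## 4 Policy evaluation with gated projection ensembles

A **gate** is a function $\lambda$ with values in the probability simplex of $\mathbb R^M$. It defines the iteration

$$\nu_k=\mathcal T^\pi\eta_k,\qquad \eta_{k+1}(x)=\sum_{i=1}^M\lambda_i\big(x,\nu_k(x),\mathbf e_k\big)\,\Pi_i\nu_k(x),\tag{2}$$

where $\mathbf e_k=(e_i(\nu_k(y)))_{i,y}$ is the table of all current losses. A gate may be discontinuous. It may be tailored to the ensemble, the state set, $\gamma$, $\varepsilon$ and $d$.

A gate is **loss-based** if it ignores its second argument. Examples are uniform weights, selection of the smallest loss, and a softmax of local or state-averaged losses.

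For a class of ensembles and a class of gates, the minimax error is

$$\mathcal E=\sup_{\text{ensemble}}\ \inf_{\text{gate}}\ \sup_{(\varepsilon,d)\text{-instance}}\ \sup_{\eta_0}\ \limsup_{k\to\infty}\bar w_1(\eta_k,\eta^\pi).$$

With the convention $\varepsilon/0=\infty$, define

$$B_\omega=\min\left\{\frac{\bar d}{1-\gamma},\ \frac{\varepsilon}{\big(1-(1+\omega\mu)\gamma\big)_+}\right\},\qquad\omega\in\{1,2\}.$$

**Theorem 1.** *Let $M\ge2$, $0<\gamma<1$ and $0<\varepsilon\le d$.*

*(a) For admissible ensembles and all gates, $\mathcal E=B_2$.*

*(b) For categorical ensembles and loss-based gates, $\mathcal E=B_2$.*

*(c) For categorical ensembles and all gates, $B_1\le\mathcal E\le B_2$.*

*In particular, $\mathcal E$ equals the uniform bound $\bar d/(1-\gamma)$ when $\gamma\ge M/(3M-2)$ in cases (a) and (b), and when $\gamma\ge M/(2M-1)$ in case (c).*

The transition is abrupt. In cases (a) and (b), let $\varepsilon\downarrow0$ with $d$ fixed. Below the threshold, $\mathcal E$ tends to zero. At and above it, $\mathcal E$ tends to $\mu d/(1-\gamma)$.

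### 4.1 From member losses to an optimal gate

For $u\in(0,\infty)^M$, define

$$\lambda_i^*(u)=(s/u_i-\mu)_+,$$

where $s>0$ makes the weights sum to one. If some $u_i$ is zero, $\lambda^*(u)$ puts all weight on the first such index.

**Proposition 2.** *Let the ensemble be admissible and $\gamma<M/(3M-2)$. At a target $\nu$, use the weights $\lambda^*(u)$ with $u_i=(e_i(\nu)-\varepsilon)_+$. On every $(\varepsilon,d)$-instance and from every initialization,*

$$\limsup_k\bar w_1(\eta_k,\eta^\pi)\le\frac{\varepsilon}{1-(3-2/M)\gamma}.$$

*The choice $u_i=e_i(\nu)$ needs no knowledge of $\varepsilon$ and loses at most a factor of two.*

The proof is in Appendix A.1. Using the better of this gate and uniform weights gives all the upper bounds in Theorem 1.

### 4.2 Propagation of errors through a gate

We say that an ensemble **forces error $B$** on a class of gates if, for each gate in the class, some acyclic $(\varepsilon,d)$-instance has a fixed point $\eta$ of Eq. 2 with $\bar w_1(\eta,\eta^\pi)\ge B$. If the gate ignores the losses at other states, acyclicity implies that this fixed point is reached from every initialization.

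**Proposition 3.** *For every $B<B_2$, some categorical ensemble forces error $B$ on loss-based gates. If $M$, $\gamma>M/(3M-2)$ and $B/B_2<1$ are fixed and $\varepsilon\le d/2$, then $O(\log(d/\varepsilon))$ states and $O(\log^3(d/\varepsilon))$ atoms per member suffice.*

The mechanism is as follows. Suppose that a target is at distance $h$ from the truth. A member that fits the truth can have a loss of almost $2h$ on this target. We give every other member the same loss, incurred on a correct part of the target. The accurate member can then be the one with the least weight, and the error grows from $h$ to almost $h+2\mu h$.

A general gate might recognize the erroneous part by its shape or position. To prevent this, we place $M$ different errors, all produced by the gate itself, in one target. Any one of them could be inherited from the successor, with the others belonging to the true return distribution.

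**Proposition 4.** *For every $B<B_2$, some admissible ensemble with finite-dimensional representations forces error $B$ on all gates.*

**Proposition 5.** *For every $B<B_1$, some categorical ensemble forces error $B$ on all gates.*

These propositions are proved in Appendices A.2–A.5 and complete the proof of Theorem 1.

### 4.3 Scope of the lower bounds

Like Eq. 1, Theorem 1 concerns guarantees that hold for all ensembles, whatever their number of atoms. The representations in Propositions 4 and 5 are very large. The error is measured in $w_1$, and our categorical constructions preserve expected returns.

The midpoint quantile projection is not admissible (Dabney et al., 2018). We therefore make no claim about the particular quantile and categorical pair in the deep RL agent of Zanger et al.

The restriction to gates matters. Suppose that one solves the projected Bellman equation for each of the $M^{|\mathcal X|}$ assignments of members to states. The oracle's assignment has residual $\bar w_1(\eta,\mathcal T^\pi\eta)\le(1+\gamma)\varepsilon/(1-\gamma)$. The solution with the smallest residual thus has error at most $(1+\gamma)\varepsilon/(1-\gamma)^2$. Good weights can be found by comparing many runs, although no gate is guaranteed to find them.

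## 5 Conclusion

We determined the exact worst-case benefit of gating in non-expansive projection ensembles. For $\gamma<M/(3M-2)$, a gate can replace the average member error by a multiple of the best member's error. For larger discounts, the uniform bound cannot be improved by any constant factor.

The exact threshold for categorical ensembles with general gates remains open. It lies between $M/(3M-2)$ and $M/(2M-1)$. Another open question is how much memory a weighting rule needs in order to escape the lower bounds.

## A Appendix

### A.1 Proof of Proposition 2

**Lemma 6.** *For $u\in[0,\infty)^M$ and $\lambda=\lambda^*(u)$, we have $\sum_{i\ne j}\lambda_iu_i\le\mu u_j$ for every $j$.*

*Proof.* If some $u_i$ is zero, the left side vanishes. Otherwise, $u_i=s/(\mu+\lambda_i)$ whenever $\lambda_i>0$. By Jensen's inequality,

$$\sum_i\lambda_iu_i=s\sum_i\frac{\lambda_i}{\mu+\lambda_i}\le sM\frac{1/M}{\mu+1/M}=s.$$

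Now subtract $\lambda_ju_j\ge s-\mu u_j$. ∎

*Proof of Proposition 2.* Fix a state with target $\nu$ and true distribution $\zeta$. Let $h=w_1(\nu,\zeta)$, and choose $j$ with $e_j(\zeta)\le\varepsilon$. Non-expansiveness gives $w_1(\Pi_j\nu,\zeta)\le h+\varepsilon$. Hence $e_j(\nu)\le2h+\varepsilon$ and $u_j\le2h$.

For $i\ne j$, the triangle inequality gives $w_1(\Pi_i\nu,\zeta)\le h+\varepsilon+u_i$. By convexity and Lemma 6,

$$w_1\Big(\sum_i\lambda_i\Pi_i\nu,\ \zeta\Big)\le h+\varepsilon+\mu u_j\le(1+2\mu)h+\varepsilon.$$

Since $h\le\gamma\bar w_1(\eta_k,\eta^\pi)$, iterating proves the bound. With $u_i=e_i(\nu)$ we have $u_j\le2h+\varepsilon$, so the additive term becomes $(1+\mu)\varepsilon\le2\varepsilon$. ∎

### A.2 Common elements of the lower bounds

**The schedule.** Fix $\omega\in\{1,2\}$ and an integer $N\ge2$. Put $p=1-1/N$ and $\xi=1/(4N)$. Starting from $D_0=0$, define

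$$h_t=p\gamma D_{t-1},\qquad c_t=\min\{d-\varepsilon,\ p\omega h_t\},\qquad D_t=h_t+p(\varepsilon+\mu c_t).\tag{3}$$

Equivalently,

$$D_t=\min\big\{p\gamma D_{t-1}+p\bar d,\ \ p\gamma(1+p^2\omega\mu)D_{t-1}+p\varepsilon\big\}.$$

This sequence is nondecreasing and bounded by $d/(1-\gamma)$. Its limit is a nonnegative fixed point of one of the two affine maps, so it is at least

$$\min\left\{\frac{p\bar d}{1-p\gamma},\ \frac{p\varepsilon}{(1-p\gamma(1+p^2\omega\mu))_+}\right\}.$$

This quantity tends to $B_\omega$ as $N\to\infty$. Given $B<B_\omega$, we fix $N$ and $n\ge1$ with $D_n\ge B$.

**The plan.** Each construction has a fixed state set divided into levels $0,\dots,n$. The ensemble is fixed before the gate. The *planned loss table* gives every member loss $0$ at level $0$ and loss $\varepsilon+c_t$ at level $t\ge1$.

Proceeding upward through the levels, we assign to each state a target $\nu$, a transition law, and the estimate $\eta=\sum_i\lambda_i\Pi_i\nu$. The weights come from evaluating the gate with the planned loss table. Writing $\zeta$ for the true distribution, we verify three properties at each state of level $t$:

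- **(I)** The Bellman target is $\nu$, and its losses are the planned ones.
- **(II)** $\min_ie_i(\zeta)\le\varepsilon$ and $\max_ie_i(\zeta)\le d$.
- **(III)** $w_1(\eta,\zeta)\ge D_t$.

By (I), the estimates form a fixed point of Eq. 2. By (II), the MDP is an $(\varepsilon,d)$-instance. By (III), the error is at least $B$.

States of level $0$ terminate at once, with a reward law that every member represents exactly. The other states are added with the next lemma, where $b_{r\#}$ denotes the pushforward under $z\mapsto r+\gamma z$.

**Lemma 7.** *Let $y$ be an existing state with estimate $\eta_y$ and true distribution $\zeta_y$. Let $\nu$ be a distribution of bounded support with $\nu\ge q\,b_{r\#}\eta_y$ as measures, where $0\le q<1$. Then a new state can be given the Bellman target $\nu$ and the true distribution $\nu-q\,b_{r\#}(\eta_y-\zeta_y)$.*

*Proof.* With probability $q$, move to $y$ with reward $r$. Otherwise terminate, with reward law $(\nu-q\,b_{r\#}\eta_y)/(1-q)$. ∎

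**Local coordinates for categorical ensembles.** In Appendices A.3 and A.5, a finite set $Z$ consists of the point $0$ and several *sites*. Sites are finite sets with disjoint convex hulls in $(0,\infty)$. A *pattern* is a tuple $(t;G_1,\dots,G_M)$, where $0\le t\le n$ and each $G_i\subseteq Z$ contains $0$ and both endpoints of every site.

Given a finite list of patterns, assign an offset $r$ to each so that the sets $r+\gamma^tZ$ have disjoint convex hulls. The grid of member $i$ is the union of the sets $r+\gamma^tG_i$. On distributions supported in $r+\gamma^tZ$, this member acts as the categorical projection onto $r+\gamma^tG_i$.

At a state that uses this pattern, we write $y\in Z$ for the point $r+\gamma^ty$. A transition to a state of level $t-1$ with offset $r'$ receives the reward $r-\gamma r'$. Its pushforward is then the identity in local coordinates. Losses and errors are always quoted in the original units, that is, $\gamma^t$ times their local values. States of level $0$ use the pattern $(0;Z,\dots,Z)$ and the target $\delta_0$.

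All projections preserve the mass and first moment on each site. If two distributions on $Z$ have equal mass on every site, their distance is the sum of their distances on the sites.

**Lemma 8.** *(i) Suppose that finite measures $\sigma,\sigma'$ have equal mass and first moment, and that $\sigma$ has no mass to the right of $u$. Then $w_1(\sigma,\sigma')\ge2\int(y-u)_+\,d\sigma'$, with equality if $\sigma$ is an atom at $u$.*

*(ii) Let $g\le u<z$ and $z-u\ge(1-\xi)(z-g)$. Let $\sigma$ be supported in $[g,u]$, let $\sigma'$ be its categorical projection onto $\{g,z\}$, and put $a=2\int(y-g)\,d\sigma$. Then $2\int(y-g)\,d\sigma'=a$ and*

$$(1-\xi)a\le2\int(y-u)_+\,d\sigma'\le w_1(\sigma,\sigma')\le a.$$

*Proof.* For (i), integrate the $1$-Lipschitz function $|y-u|=2(y-u)_+-(y-u)$ against $\sigma'-\sigma$. If $\sigma$ is an atom at $u$, the distance equals $\int|y-u|\,d\sigma'$.

For (ii), the projection preserves the first moment and puts mass $a/(2(z-g))$ at $z$. This gives the first inequality, and (i) gives the second. Splitting a unit mass at $y$ costs $2(y-g)(z-y)/(z-g)\le2(y-g)$, which gives the third. ∎

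### A.3 Proof of Proposition 3

Take $\omega=2$ and one state per level.

**The ensemble.** For a positive integer $U$, set $m_t=\lfloor Uc_t/(2h_t)\rfloor\le U$ if $c_t>0$, and $m_t=0$ otherwise. Choose $U$ so that $m_t\ge1/\xi$ whenever $c_t>0$.

There are $U$ *tracks*. Each track has two sites for each level $1,\dots,n$, called *shared* and *rival*. With $L=d\gamma^{-n}$, site $s$ consists of a center $o_s$ and the points $o_s\pm L\xi^{-l}$ for $1\le l\le n$.

Besides the pattern of level $0$, we use one pattern for each $t\ge1$ and each member $j$. It is obtained from $Z$ by the following deletions:

- Every member omits the centers of the shared sites of level $t$.
- Every member $i\ne j$ omits the centers of the rival sites of level $t$.
- On the sites of levels below $t$ in the first $m_t$ tracks, member $j$ omits all points whose distance from the center lies in $(0,L\xi^{-t})$.

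**The invariant.** At level $t$, the estimate $\eta_t$ and the truth $\zeta_t$ are supported on $0$ and the sites of levels at most $t$. They have equal mass on each site. On a site, $\zeta_t$ is concentrated at the center and $\eta_t$ lies within distance $L\xi^{-t}$ of it. Their distance is therefore

$$W_t=\gamma^t\sum_s\int_s|y-o_s|\,d\eta_t.$$

Each track contributes $W_t/U$, and $W_t\ge D_t$. All of this holds at level $0$.

**The step.** The gate is loss-based, so the planned table determines its weights $\lambda$ at level $t$. Choose $j$ with $\lambda_j\le1/M$, and use the pattern for $(t,j)$.

If $c_t=0$, put $q=p$. Otherwise, let $\ell$ be the loss of member $j$ under this pattern on the local distribution $\eta_{t-1}$. Lemma 8(ii), applied on each side of each affected center, gives

$$2(1-\xi)\gamma W_{t-1}\frac{m_t}{U}\le\ell\le2\gamma W_{t-1}\frac{m_t}{U}.$$

Put $q=c_t/\ell$. The definition of $m_t$ gives $h_t\le Uc_t/(2m_t)\le(1+\xi)h_t$. Since $W_{t-1}\ge D_{t-1}$ and $p=1-4\xi$, we obtain

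$$q\gamma W_{t-1}\ge h_t,\qquad q\le p\,\frac{1+\xi}{1-\xi}\le1-\xi.$$

Both inequalities also hold when $c_t=0$.

Form the target from $q\eta_{t-1}$ by adding mass $\varepsilon\xi/(UL\gamma^t)$ at each shared center of level $t$ and mass $c_t\xi/(UL\gamma^t)$ at each rival center of level $t$. The added mass is at most $\xi$. Put the remaining probability at $0$. By Lemma 7, this is the Bellman target of a state whose truth has the same form with $q\zeta_{t-1}$ in place of $q\eta_{t-1}$.

On the target, every member loses $\varepsilon$ on the new shared sites. Each member $i\ne j$ also loses $c_t$ on the new rival sites, and member $j$ loses $c_t$ on the older sites. This proves (I). On the truth, member $j$ loses nothing on the older sites, so its loss is $\varepsilon$. The other losses are $\varepsilon+c_t\le d$. This proves (II).

Every member preserves $\int_s|y-o_s|$ on the older sites. The new sites contribute equally to all tracks. Hence

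$$W_t=q\gamma W_{t-1}+\varepsilon+(1-\lambda_j)c_t\ge D_t.$$

The support conditions follow from the choice of pattern. This proves the invariant and (III).

**Size.** If $\varepsilon\le d/2$, then $c_t/(2h_t)\ge(1-\gamma)/4$ whenever $c_t>0$. Thus $U=\lceil16N/(1-\gamma)\rceil$ suffices, and each grid has $O(Mn^3U)$ atoms.

Fix $M$, $\gamma>M/(3M-2)$ and $B/B_2<1$. We can choose a constant $N$ with $p\gamma(1+2p^2\mu)>1$ and $p\bar d/(1-p\gamma)>B$. Then $D_t$ grows geometrically from $p\varepsilon$ until $c_t=d-\varepsilon$. From then on it converges to $p\bar d/(1-p\gamma)$ at rate $p\gamma$. So $n=O(\log(d/\varepsilon))$ suffices. ∎

### A.4 Proof of Proposition 4

Take $\omega=2$. The states are the nodes of a complete $M$-ary tree of height $n$, with leaves at level $0$. The children of $v$ are $v1,\dots,vM$. In this subsection, $\|\cdot\|$ is the $L^1$ norm.

**Cells.** Let $J=[\frac{1+\gamma}2L,L)$, with $L$ chosen below. The sets $\gamma^tJ$ have disjoint closures. Divide $J$ into half-open intervals of equal length, two for each non-leaf node $v$, denoted $A_v$ and $C_v$. Call this partition $\mathcal C_0$. Let $J_v$ be the union of the intervals that belong to $v$ and its descendants.

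Put $\theta_t=c_t/(2h_t)\in[0,1)$, with $0/0=0$. Obtain $\mathcal C_t$ by splitting each interval of $\mathcal C_{t-1}$ into a left part of relative length $\theta_t$ and the remainder, discarding empty parts. Let $H_t$ be the union of the left parts. For a node $v$ of level $t\ge1$, define

$$I_{v,i}=\gamma^t(H_t\cap J_{vi}).$$

As $v$ and $i$ vary, the sets $I_{v,i}$, $\gamma^tA_v$ and $\gamma^tC_v$ are pairwise disjoint.

The *cells* are the intervals of $\gamma^t\mathcal C_n$ for $0\le t\le n$. Let $V$ be the finite-dimensional space of functions that are constant on each cell and zero elsewhere.

**A base distribution.** Let $P$ be the set of endpoints of $\mathcal C_n$, and let $\varrho=\sqrt p$. Define

$$\beta=\frac{1-\varrho}{|P|}\sum_{t\ge0}\varrho^t\sum_{y\in P}\delta_{\gamma^ty},\qquad\kappa=\frac{(1-\varrho)^2\varrho^n}{4|P|}.$$

Then $p\,b_{0\#}\beta\le\varrho\beta$, and $(1-\varrho)\beta$ has mass at least $4\kappa$ at every cell endpoint.

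A function $f\in V$ with $|f|\le\kappa$ jumps only at cell endpoints, and by at most $2\kappa$. Hence $F_\beta+f$ is the CDF of a distribution, which we denote by $[f]$. For two such functions and $0\le q\le p$, we have

$$w_1([f],[g])=\|f-g\|,\qquad [f]\ge q\,b_{0\#}[g],\tag{4}$$

where the second statement assumes that $g$ vanishes on $\gamma^nJ$. Indeed, the two perturbations change the mass of $\beta-q\,b_{0\#}\beta$ only at cell endpoints, and by at most $4\kappa$.

The number $\kappa$ does not depend on $L$, while cell lengths are proportional to $L$. Choose $L$ so that $|f|\le\kappa$ for every $f\in V$ with

$$\|f\|\le(M+1)d+d/(1-\gamma).\tag{5}$$

**The ensemble.** Member $i$ processes a distribution $\nu$ as follows.

1. Average $F_\nu-F_\beta$ over each cell and set it to zero elsewhere. Call the result $f\in V$.
2. For each node $v$ of level $t\ge1$, add on $\gamma^tC_v$ the constant whose integral is $\int_{I_{v,i}}|f|$. Then set the function to zero on $I_{v,i}\cup\gamma^tA_v$.
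3. Truncate the values to $[-\kappa,\kappa]$, obtaining $g$, and output $[g]$.

Steps 1 and 3 are non-expansive in $L^1$. Step 2 is non-expansive because $\big|\int_I|f|-\int_I|f'|\big|\le\int_I|f-f'|$. Every output vanishes on the erased sets, so it is fixed by all three steps. The members are therefore admissible.

**The invariant.** At a node $v$ of level $t$, the estimate is $[g_v]$ and the truth is $[g_v-\Delta_v]$. Both $g_v$ and $\Delta_v$ are supported in $\gamma^tJ_v$ and constant on the intervals of $\gamma^t\mathcal C_t$. Moreover, $\|\Delta_v\|\ge D_t$. Leaves use the reward law $\beta$, with $g_v=\Delta_v=0$.

**The step.** Let $v$ have level $t\ge1$. For each child, define

$$q_i=\frac{pD_{t-1}}{\|\Delta_{vi}\|}\le p,\qquad\phi_i(y)=q_i\Delta_{vi}(y/\gamma),\qquad\psi_i=\phi_i\mathbf 1_{I_{v,i}},$$

with $q_i=0$ when $t=1$. The $\phi_i$ have disjoint supports and norm $h_t$. They are constant on the intervals of $\gamma^t\mathcal C_{t-1}$, so $\|\psi_i\|=\theta_th_t=c_t/2$.

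Let $\mathbf a$ and $\mathbf c$ be the indicators of $\gamma^tA_v$ and $\gamma^tC_v$, scaled to have norm one. The target is $[f]$, where

$$f=\varepsilon\mathbf a+\sum_i\psi_i.$$

Both $f$ and each $f-\phi_i$ satisfy Eq. 5. Step 2 does not increase the norm, so truncation has no effect on them. Thus

$$\Pi_i[f]=\big[f-\varepsilon\mathbf a-\psi_i+\tfrac{c_t}2\mathbf c\big],\qquad e_i([f])=\varepsilon+c_t.$$

Evaluate the gate at this target. Only now choose $j$ with $\lambda_j\le1/M$. By Eq. 4, Lemma 7 applies to the child $vj$ with probability $q_j$ and reward zero. This proves (I).

The resulting truth is $[f-\phi_j]$. The function $f-\phi_j$ vanishes on $I_{v,j}$ and equals $\psi_i$ on $I_{v,i}$ for $i\ne j$. On the truth, member $j$ therefore has loss $\varepsilon$, and the others have loss $\varepsilon+c_t\le d$. This proves (II).

Finally,

$$\Delta_v=(\phi_j-\lambda_j\psi_j)-\sum_{i\ne j}\lambda_i\psi_i-\varepsilon\mathbf a+\tfrac{c_t}2\mathbf c.$$

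The four terms have disjoint supports, so

$$\|\Delta_v\|=\Big(h_t-\lambda_j\frac{c_t}2\Big)+(1-\lambda_j)\frac{c_t}2+\varepsilon+\frac{c_t}2=h_t+\varepsilon+(1-\lambda_j)c_t\ge D_t.$$

This proves the invariant and (III). ∎

### A.5 Proof of Proposition 5

Take $\omega=1$ and the same tree of states.

**The ensemble.** For each non-leaf node $v$ and each member $i$, create $N$ sites *owned* by $(v,i)$. Site $s$ consists of the points

$$y_{s,l}=o_s+L\xi^{-l},\qquad -1\le l\le n,$$

where the shifts $o_s$ separate the sites. The *sites of $v$* are those owned by $v$ or its descendants. Use the finite list of all patterns.

Call an atom at $y_{s,0}$ *small* if splitting it between $y_{s,-1}$ and $y_{s,1}$ costs at most $\varepsilon/N$ at some level $t\le n$. Its mass is $O(1/L)$. Choose $L$ so that one small atom per site has total mass at most $1-p$.

**The invariant.** At a node $v$ of level $t$, the following hold.

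- The estimate $\eta_v$ and the truth $\zeta_v$ are supported on $0$ and on the points $y_{s,l}$, $l\le t$, of the sites of $v$.
- On each site they have equal mass and first moment. This mass is at most that of a small atom.
- Each site has an *anchor* $g_s=y_{s,l}$ with $l\le t$. Within the site, $\zeta_v$ has no mass to the right of the anchor.
- The numbers $a_s=2\gamma^t\int_s(y-g_s)_+\,d\eta_v$ satisfy $a_s\le\varepsilon/N$ and $\sum_sa_s\ge D_t$.

The invariant holds at the leaves, and it implies (III) by Lemma 8(i).

**The target.** Let $v$ have level $t\ge1$. For child $vi$, put $q_i=pD_{t-1}/\sum_sa_s\le p$, where the sum runs over its sites, and put $q_i=0$ when $t=1$. Let $\sigma_i$ be the restriction of $q_i\eta_{vi}$ to these sites. The numbers $a_s'=q_i\gamma a_s$ sum to $h_t$ for each child.

To *widen* a site is to delete its points strictly between $g_s$ and $y_{s,t}$. Let $\ell_s$ be the loss that widening causes on $\sigma_i$. Lemma 8(ii), with $u=y_{s,t-1}$ and $z=y_{s,t}$, gives

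$$pa_s'\le\ell_s\le a_s'\le\varepsilon/N.$$

Since $c_t\le ph_t$, adding sites of $vi$ one at a time yields a set $S_i$ with

$$c_t\le\sum_{s\in S_i}\ell_s\le c_t+\varepsilon/N.$$

Put $\varepsilon_i=\varepsilon+c_t-\sum_{s\in S_i}\ell_s$, which lies in $[p\varepsilon,\varepsilon]$.

Use the pattern in which member $i$ widens the sites in $S_i$ and omits $y_{s,0}$ on the sites owned by $(v,i)$. The target $\nu$ consists of $\sum_i\sigma_i$, an atom at $y_{s,0}$ with splitting cost $\varepsilon_i/N$ on each site owned by $(v,i)$, and the remaining mass at $0$. Every member has loss exactly $\varepsilon+c_t$ on $\nu$.

**The transition.** By the choice of $L$, the target has mass at least $p$ at $0$. Hence $\nu\ge q_i\eta_{vi}$ for every $i$. Evaluate the gate, choose $j$ with $\lambda_j\le1/M$, and apply Lemma 7 to child $vj$ with probability $q_j$. This proves (I).

The truth equals $q_j\zeta_{vj}$ on the sites of $vj$ and agrees with $\nu$ on all other sites. Widening does not affect it on the sites of $vj$, because it has no mass to the right of their anchors. On the truth, member $j$ thus has loss $\varepsilon_j\le\varepsilon$, and the others have loss $\varepsilon+c_t\le d$. This proves (II).

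**The new anchors.** The first two parts of the invariant are preserved by construction. For the other two, consider three kinds of sites.

- On the sites of $vj$, keep the anchors. Widening preserves the first moment to their right, so the new values are $a_s'$. They sum to $h_t$.
- On the sites of $vi$ with $i\ne j$, move the anchor to $y_{s,t-1}$. The new value is zero outside $S_i$. For $s\in S_i$, Lemma 8(ii) places it between $p\lambda_ia_s'$ and $\lambda_ia_s'$. As $a'_s\ge\ell_s$, these values sum to at least $p\lambda_ic_t$.
- On the sites owned by $(v,i)$, use the anchor $y_{s,0}$. By Lemma 8(i), each value is $\lambda_i\varepsilon_i/N$.

Every new value is at most $\varepsilon/N$. Their sum is at least

$$h_t+p(1-\lambda_j)c_t+p\varepsilon\ge D_t,$$

which completes the induction. ∎

### A.6 Rewards that are independent of the successor

Zanger et al. (2024) draw the reward independently of the successor and do not model termination. Parts (b) and (c) of Theorem 1 also hold in that model.

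In Appendices A.3 and A.5, the remainder $\nu-q\eta_y$ of Lemma 7 is supported on points that no member omits in the pattern of $y$. Add an auxiliary terminating state whose reward law is this remainder, normalized and read in the coordinates of $y$. Every member represents this law exactly. The new state now moves to $y$ with probability $q$ and to the auxiliary state otherwise, with the same deterministic reward in both cases.

Finally, give the pattern $(0;Z,\dots,Z)$ the offset zero, so that every grid contains $0$. Termination can then be replaced by an absorbing state with zero reward and estimate $\delta_0$. All added states have planned loss zero. The constructed table remains a fixed point with the same error.
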